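\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}

\title{\LARGE\bf Uniform Value and Sharp Convergence Rates in\\ Entropy-Regularized Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an entropy-regularized zero-sum stochastic game, each player is rewarded for the causal entropy of its strategy. Savas, Ahmadi, Tanaka and Topcu proved that such a game has a value for every fixed horizon and every fixed discount factor. However, their optimal strategies must be tuned to the duration of the game. In this paper, we prove that the game has a uniform value, with no ergodicity assumption and with only realized actions observed. Each player has a single strategy that is $\eps$-optimal at all horizons beyond a threshold polynomial in $1/\eps$. We also determine the worst-case rate at which the values converge. If the players have at most $m$ actions and influence the transitions at $n$ states, the $N$-stage value per stage is within $O(N^{-1/m^n}(\log N)^{1/m})$ of its limit, and the same bound holds for discounted games with $N=1/(1-\gamma)$. For all $m,n\geq2$, we construct a game that attains this rate, including the power of the logarithm.
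\end{abstract}

\section{Introduction}
In a zero-sum stochastic game (SG) \cite{Shapley}, two opponents repeatedly and simultaneously select actions that determine both a payment and the law of the next state. Savas, Ahmadi, Tanaka and Topcu \cite{Savas} add to each player's objective the causal entropy of its own strategy, as a hedge against errors in the transition model. Their main theorems state that the resulting $N$-stage and $\gamma$-discounted games have values, attained by Markovian and stationary strategies, respectively.

These results treat one horizon, or one discount factor, at a time. However, a player who is unsure of the environment may be just as unsure of how long the interaction will last. Such a player needs to know how quickly the value settles as the game gets longer, and it needs one strategy that performs well in all long games.

Entropy obstructs the classical treatment of both questions. First, the known convergence rates rest on the algebraic dependence of the value on the discount factor, which the logarithm destroys. Second, the known horizon-free strategies keep track of the payoffs received so far. In a regularized game these payoffs are hidden, because they involve the opponent's mixed action and only a sample from it is observed.

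In this paper, we overcome both obstacles. Let $m$ be the larger of the two numbers of actions, let $n$ be the number of states at which the actions affect the transition, and let $d=m^n$. We first show that the normalized values converge at the rate
\begin{align*}
N^{-1/d}(\log N)^{1/m},
\end{align*}
where $N$ is the horizon or $1/(1-\gamma)$ (Theorem \ref{thm:rate}). Then, we give an algorithm that is $\eps$-optimal simultaneously for all $N\geq C(\eps^{-1}\log\eps^{-1})^{2d}$ (Theorem \ref{thm:uniform}). Finally, we show that the rate above is exact in the worst case, for all $m,n\geq2$ and every positive amount of regularization (Theorem \ref{thm:lower}).

\noindent\textbf{Related work.} For unregularized finite SGs, Bewley and Kohlberg \cite{BK} proved that the values converge, and Mertens and Neyman \cite{MN} proved that the limit is a uniform value. Attia and Oliu-Barton \cite{AOB2} obtain the rate $O((1-\gamma)^{1/a})$, where $a$ is at most the product over the states of the smaller number of actions. Their argument uses a polynomial equation satisfied by the value. The value of our example satisfies no such equation, and it converges more slowly than that of any unregularized game with the same transitions.

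The closest earlier result is due to Bolte, Gaubert and Vigeral \cite{BGV}. They prove that the values converge whenever the Shapley operator is definable in an o-minimal structure. This covers the operator of \cite{Savas}, so the existence of the limit is a consequence of their work; see \cite{AGGG} for such an application to perfect-information games with Kullback--Leibler payments. Their rate, however, requires a polynomially bounded structure, which excludes the logarithm. They also obtain a uniform value, but applying that result here would require the mixed actions to be observed. Observation cannot be ignored in general, since SGs with imperfect monitoring may have no uniform value \cite{RSV}. Unlike \cite{BGV}, we obtain the exact worst-case rate and keep the information structure of \cite{Savas}.

In the learning literature, regularized zero-sum games are studied for planning \cite{Grill}, policy approximation \cite{Guan} and offline learning \cite{Chen}. These works fix the discount factor or the horizon.

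We borrow several ideas. The determinant expansion over pure stationary strategies is that of \cite{AOB1}. The passage from discounted to $N$-stage values follows Neyman \cite{Neyman}. Our algorithm adapts the counter of \cite{MN}, and our example modifies the Purgatory games of \cite{HIM}. The main new step is to read the equilibrium conditions as a circulation on a bipartite graph and to bound the derivative of the value one cycle at a time.

\section{Background}
This section recalls the model of \cite{Savas} and the facts about it that we use.

\textbf{Notation:} The simplex over a finite set $\cU$ is $\Delta(\cU)$, and $H(p)=-\sum_up(u)\log p(u)$. We write $\|\cdot\|$ for the maximum norm and $\preccurlyeq$ for the coordinate-wise order. Functions of actions are extended to mixed actions by expectation, and $1/\infty=0$.

\subsection{Entropy-Regularized Games}
The state set $\cX$ and the action sets $\cU$ and $\cW$ are finite. At stage $t$, both players know the history $h_t=(x_1,u_1,w_1,\ldots,x_t)$, and they independently draw $u_t\sim\sigma_t(h_t)$ and $w_t\sim\tau_t(h_t)$. Player 2 pays $\cR(x_t,u_t,w_t)$ to player 1, and $x_{t+1}\sim\cP(\cdot|x_t,u_t,w_t)$. The sequences $\bs=(\sigma_t)$ and $\bt=(\tau_t)$ are the strategies.

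For regularization parameters $\beta_1,\beta_2\in(0,\infty]$, let
\begin{align*}
g(x,\sigma,\tau):=\cR(x,\sigma,\tau)+\frac{H(\sigma)}{\beta_1}-\frac{H(\tau)}{\beta_2}
\end{align*}
and $g_t:=g(x_t,\sigma_t(h_t),\tau_t(h_t))$. The causal entropy of $\bs$ is $\sum_t\E H(\sigma_t(h_t))$. Hence, for a given initial state $x_1$, the $N$-stage and $\gamma$-discounted evaluation functions of \cite{Savas} are
\begin{align*}
\Phi_N(\bs,\bt)=\sum_{t=1}^N\E g_t,\qquad
\Phi_\infty(\bs,\bt)=\sum_{t=1}^\infty\gamma^{t-1}\E g_t.
\end{align*}
We omit the terminal payoff, which changes $\Phi_N/N$ by $O(1/N)$.

\subsection{The Shapley Operator}
For $f\in\mathbb{R}^{\cX}$, let $\cP f(x,u,w):=\sum_{x'}\cP(x'|x,u,w)f(x')$ and
\begin{align}\label{eq:shapley}
\Psi(f)(x):=\max_{\sigma\in\Delta(\cU)}\min_{\tau\in\Delta(\cW)}\big[g(x,\sigma,\tau)+\cP f(x,\sigma,\tau)\big].
\end{align}
The one-shot game in \eqref{eq:shapley} is concave-convex and has a saddle point. The operator $\Psi$ is monotone and commutes with adding a constant, so it is nonexpansive.

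It is convenient to write $\gamma=1/(1+\lambda)$. By \cite[Theorems 1 and 2]{Savas}, the $N$-stage game has the value $V_N=\Psi^N(0)$, and the game with payoff $(1-\gamma)\Phi_\infty$ has a value $v_\lambda$, which is the unique solution of
\begin{align}\label{eq:fixed}
\Psi(v_\lambda/\lambda)=(1+1/\lambda)v_\lambda.
\end{align}
For $\theta>0$, the map $f\mapsto\Psi(\theta f)/(\theta+1)$ is a monotone contraction. Therefore,
\begin{align}\label{eq:compare}
\Psi(\theta f)\preccurlyeq(\theta+1)f\quad\Longrightarrow\quad v_{1/\theta}\preccurlyeq f,
\end{align}
and the same holds with both inequalities reversed.

Let $(\sigma_\lambda(\cdot|x),\tau_\lambda(\cdot|x))$ be a saddle point of \eqref{eq:shapley} for $f=v_\lambda/\lambda$; we drop $x$ when it is clear. For finite $\beta$, recall the formula
\begin{align}\label{eq:gibbs}
\max_{p}\Big[\sum_up(u)a(u)+\frac{H(p)}{\beta}\Big]=\frac1\beta\log\sum_ue^{\beta a(u)},
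\end{align}
whose unique maximizer is $p(u)\propto e^{\beta a(u)}$. If $\beta_2<\infty$, it follows that $\tau_\lambda$ has full support and that, for all $x$ and $w$,
\begin{align}\label{eq:indiff}
&\cR(x,\sigma_\lambda,w)+\frac{H(\sigma_\lambda)}{\beta_1}+\frac{\log\tau_\lambda(w|x)}{\beta_2}\nonumber\\
&\qquad+\frac1\lambda\cP v_\lambda(x,\sigma_\lambda,w)=\Big(1+\frac1\lambda\Big)v_\lambda(x).
\end{align}
Indeed, the left side does not depend on $w$, and its $\tau_\lambda$-average is given by \eqref{eq:fixed}. If $\beta_2=\infty$, then \eqref{eq:indiff} holds with ``$\geq$'' and without the term containing $\log\tau_\lambda$. Symmetric statements hold for player 1.

\section{Problem Statement}
Call a state $x$ \textit{controlled} if $\cP(\cdot|x,u,w)$ depends on $(u,w)$, and let $\cX_c$ be the set of such states. If $\cX_c$ is empty, playing a saddle point of $g$ at each stage is optimal for every horizon. We therefore assume that it is nonempty, and set
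\begin{align*}
&n:=|\cX_c|,\qquad m:=\max\{|\cU|,|\cW|\}\geq2,\qquad d:=m^n,\\
&\omega(\lambda):=\lambda^{1/d}\big(\log(e/\lambda)\big)^{1/m}\qquad(0<\lambda\leq1),\\
&B:=\max|\cR|+(1/\beta_1+1/\beta_2)\log m.
\end{align*}
Throughout, $C$ is a positive constant that may change from line to line. It depends only on $(\cX,\cU,\cW,\cP)$, and not on $\cR$, $\beta_1$ or $\beta_2$. Replacing $(\cR,\beta_1,\beta_2)$ with $(\cR/B,B\beta_1,B\beta_2)$ divides every payoff by $B$. In proving upper bounds, we may thus assume $B=1$, so that $|g|\leq1$, $\|v_\lambda\|\leq1$ and $1/\beta_1,1/\beta_2\leq2$.

\noindent\textbf{Problem 1:} Determine, in terms of $m$ and $n$, the worst-case rate of convergence of $V_N/N$ and $v_\lambda$.

Given $v^\star\in\mathbb{R}^{\cX}$, we say that $\bs$ \textit{guarantees $v^\star$ up to $\eps$ from horizon $N_0$} if, for every $x_1$ and every $\bt$,
\begin{align*}
\Phi_N(\bs,\bt)/N&\geq v^\star(x_1)-\eps&&\text{whenever }N\geq N_0,\\
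(1-\gamma)\Phi_\infty(\bs,\bt)&\geq v^\star(x_1)-\eps&&\text{whenever }\tfrac1{1-\gamma}\geq N_0.
\end{align*}
The definition for player 2 is symmetric. If both players have such strategies for every $\eps>0$, with $N_0$ depending on $\eps$, then $v^\star$ is the \textit{uniform value}.

\noindent\textbf{Problem 2:} Decide whether the uniform value exists and, if so, construct the corresponding strategies and bound $N_0$.

\section{Convergence of Values and The Synthesis of Uniform Strategies}
We first bound the variation of the discounted value. We then use this bound to build strategies that do not depend on the horizon.

\subsection{The Rate of Convergence}
The following estimate is the basis of both upper bounds.

\begin{prop}\label{prop:variation}
For all $0<\lambda<\lambda'\leq1$,
\begin{align*}
\|v_\lambda-v_{\lambda'}\|\leq CB\int_\lambda^{\lambda'}\frac{\omega(\eta)}{\eta}\,d\eta.
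\end{align*}
\end{prop}
\noindent\textbf{Proof:} See Appendix A. $\quad\Box$

The two exponents in $\omega$ arise as follows. The derivative of $v_\lambda$ is, up to a small error, a sum over cycles in a graph whose vertices are the pure stationary strategies. A cycle of length $2\ell$ contributes $\lambda^{1/\ell}$ up to a logarithm, and $\ell\leq d$. On a cycle of length $2d$, the action probabilities are so constrained that entropy matters on only a fraction $1/m$ of the relevant edges.

\begin{thm}\label{thm:rate}
The limit $v^\star=\lim_{\lambda\to0}v_\lambda$ exists. For all $\lambda\in(0,1]$ and $N\geq1$,
\begin{align*}
\|v_\lambda-v^\star\|\leq CB\,\omega(\lambda),\qquad
\Big\|\frac{V_N}{N}-v^\star\Big\|\leq CB\,\omega\Big(\frac1N\Big).
\end{align*}
\end{thm}
\noindent\textbf{Proof:} Let $B=1$. Since $\omega(\lambda t)\leq\omega(\lambda)\omega(t)$ for $t\in(0,1]$, we have $\int_0^\lambda\omega(\eta)\,d\eta/\eta\leq C\omega(\lambda)$. Proposition \ref{prop:variation} then gives the limit and the first bound.

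Let $e_N:=\|V_N-Nv_{1/N}\|$, so that $e_1\leq2$. By \eqref{eq:fixed}, $\Psi(Nv_{1/N})=(N+1)v_{1/N}$. Nonexpansiveness and Proposition \ref{prop:variation} yield
\begin{align*}
e_{N+1}&\leq e_N+(N+1)\|v_{1/N}-v_{1/(N+1)}\|\\
&\leq e_N+C\omega(1/N).
\end{align*}
Because $d\geq2$, we have $\sum_{k\leq N}\omega(1/k)\leq2N\omega(1/N)$. Hence $e_N/N\leq C\omega(1/N)$, and the second bound follows from the first. $\quad\Box$

\subsection{The Uniform Value}
We construct the strategy of player 1, with $B=1$ and $0<\eps\leq1/2$. Player 1 cannot observe $g_t$. In its place, we use the quantity
\begin{align}\label{eq:proxy}
\hat r_\lambda(x,w):=\;&\cR(x,\sigma_\lambda,w)+\frac{H(\sigma_\lambda)}{\beta_1}\nonumber\\
&+\frac1{\beta_2}\log\Big((1-\eps)\tau_\lambda(w|x)+\frac{\eps}{|\cW|}\Big),
\end{align}
which depends on the opponent only through the realized action $w$. The next proposition shows that $\hat r_\lambda$ never overstates the expected payoff and is still large enough to sustain $v_\lambda$.

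\begin{prop}\label{prop:proxy}
For all $\lambda$, $x$, $w$ and $\tau\in\Delta(\cW)$, we have $|\hat r_\lambda(x,w)|\leq1+2\log(m/\eps)$ and
\begin{align}
&\hat r_\lambda(x,\tau)\leq g(x,\sigma_\lambda,\tau),\label{eq:under}\\
&\cP v_\lambda(x,\sigma_\lambda,w)-v_\lambda(x)\geq-\lambda\big(\hat r_\lambda(x,w)-v_\lambda(x)+4\eps\big).\label{eq:drift}
\end{align}
\end{prop}
\noindent\textbf{Proof:} Let $\bar\tau(w)$ be the argument of the logarithm in \eqref{eq:proxy}. Then $\bar\tau\in\Delta(\cW)$ and $\bar\tau(w)\geq\eps/m$, which gives the first claim. The inequality $\sum_w\tau(w)\log\bar\tau(w)\leq-H(\tau)$ gives \eqref{eq:under}. Finally, \eqref{eq:drift} follows from \eqref{eq:indiff}, since $\log\bar\tau(w)\geq\log\tau_\lambda(w|x)-2\eps$ and $1/\beta_2\leq2$. $\quad\Box$

As in \cite{MN}, player 1 keeps a counter $s$ and plays more patiently when the counter is large. Define
\begin{align*}
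&\lambda_0:=\Big(\frac{\eps}{\log(1/\eps)}\Big)^{2d},\qquad S:=\frac{\eps}{\lambda_0},\qquad S_0:=\sqrt\eps\,S,\\
&K:=5+2\log(m/\eps),
\end{align*}
and, for $s\geq S_0$,
\begin{align*}
\varphi(s)&:=\eps\big[S/s+(S/s)^{1/d}\big],\\
\Lambda(s)&:=-\varphi'(s)=\lambda_0\big[(S/s)^2+d^{-1}(S/s)^{1+1/d}\big].
\end{align*}

\begin{prop}\label{prop:schedule}
There is $\eps_0>0$, depending only on $(\cX,\cU,\cW,\cP)$, such that the following holds for $\eps\leq\eps_0$. The functions $\varphi$ and $\Lambda$ take values in $(0,1]$, $K\leq S_0/2$, and $\|v_{\Lambda(S)}-v^\star\|\leq\eps$. Moreover, if $s,s'\geq S_0$ and $|s-s'|\leq K$, then
\begin{align}
\|v_{\Lambda(s')}-v_{\Lambda(s)}\|&\leq\eps\Lambda(s),\label{eq:slow}\\
\varphi(s)-\varphi(s')&\geq\Lambda(s)(s'-s-\eps).\label{eq:taylor}
\end{align}
\end{prop}
\noindent\textbf{Proof:} See Appendix A. $\quad\Box$

Algorithm \ref{alg} describes the strategy. Its counter is a deterministic function of the history $h_t$, so it is a strategy in the sense of Section II.

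\begin{algorithm}
\caption{A horizon-free strategy for player 1}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $s_1=S$.
\For{$t=1,2,\ldots$}
\State Set $\lambda_t=\Lambda(s_t)$ and draw $u_t\sim\sigma_{\lambda_t}(\cdot|x_t)$.
\State Observe $w_t$.
\State Set $\xi_t=\hat r_{\lambda_t}(x_t,w_t)-v_{\lambda_t}(x_t)+6\eps$.
\State Set $s_{t+1}=\max\{S_0,\,s_t+\xi_t\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:uniform}
Every entropy-regularized stochastic game has the uniform value $v^\star$. For every $\eps\in(0,1/2]$, each player has a strategy that guarantees $v^\star$ up to $B\eps$ from horizon
\begin{align*}
N_0=C\big(\eps^{-1}\log\eps^{-1}\big)^{2d}.
\end{align*}
\end{thm}
\noindent\textbf{Proof:} Let $B=1$ and, for now, $\eps\leq\eps_0$. Let $\bs$ be given by Algorithm \ref{alg}, and let $\bt$ be arbitrary. Write $s_{t+1}-s_t=\xi_t+\zeta_t$ with $\zeta_t\geq0$. By Proposition \ref{prop:proxy}, $|s_{t+1}-s_t|\leq|\xi_t|\leq K$. Consider
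\begin{align*}
Y_t:=v_{\lambda_t}(x_t)-\varphi(s_t)\in[-2,1].
\end{align*}
By \eqref{eq:slow} and \eqref{eq:taylor},
\begin{align*}
Y_{t+1}-Y_t\geq v_{\lambda_t}(x_{t+1})-v_{\lambda_t}(x_t)+\lambda_t(\xi_t+\zeta_t-2\eps).
\end{align*}
Conditionally on $(h_t,w_t)$, the action $u_t$ has law $\sigma_{\lambda_t}$. By \eqref{eq:drift}, the conditional mean of $v_{\lambda_t}(x_{t+1})-v_{\lambda_t}(x_t)$ is therefore at least $-\lambda_t(\xi_t-2\eps)$. Hence
\begin{align}\label{eq:submart}
\E Y_{t+1}-\E Y_t\geq\E[\lambda_t\zeta_t]\geq0.
\end{align}

We use \eqref{eq:submart} twice. First, since $\varphi(S)=2\eps$,
\begin{align*}
\E v_{\lambda_t}(x_t)\geq\E Y_t\geq Y_1\geq v^\star(x_1)-3\eps.
\end{align*}
Second, $\zeta_t>0$ implies $s_t\leq2S_0$, and then $\lambda_t\geq\lambda_0/(4\eps)=1/(4S)$. Summing \eqref{eq:submart} thus gives $\sum_t\E\zeta_t\leq12S$.

Now $\sum_{t\leq N}(\xi_t+\zeta_t)=s_{N+1}-S\geq-S$. Together with \eqref{eq:under}, this gives, for every $N$,
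\begin{align*}
\Phi_N(\bs,\bt)&\geq\sum_{t=1}^N\E\big[v_{\lambda_t}(x_t)-6\eps+\xi_t\big]\\
&\geq N\big(v^\star(x_1)-9\eps\big)-13S.
\end{align*}
Since $\Phi_\infty=(1-\gamma)\sum_{N\geq1}\gamma^{N-1}\Phi_N$, we also have
\begin{align*}
(1-\gamma)\Phi_\infty(\bs,\bt)\geq v^\star(x_1)-9\eps-13S(1-\gamma).
\end{align*}
As $S\lambda_0=\eps$, the strategy guarantees $v^\star$ up to $22\eps$ from horizon $1/\lambda_0$. Replacing $\eps$ with $\min\{\eps/22,\eps_0\}$ proves the claim for player 1. For player 2, exchange the players and replace $\cR$ with $-\cR$. $\quad\Box$

\noindent\textbf{Remark:} Markovian strategies, which suffice at each fixed horizon \cite{Savas}, do not suffice in Theorem \ref{thm:uniform}. The Big Match with payoffs $0$ and $M$ has the value $M/2$, while no Markovian strategy of player 1 guarantees a positive amount in all long games (see \cite{HIN}). Regularization changes the stage payoffs by at most $b=(1/\beta_1+1/\beta_2)\log2$, so a gap remains when $M>4b$.

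\section{A Worst-Case Example}
In this section, we show that the rate in Theorem \ref{thm:rate} cannot be improved. Fix $m,n\geq2$ and parameters $\beta_1,\beta_2$ that are not both infinite. Exchanging the players if necessary, we assume $\beta_2<\infty$. Constants and thresholds in this section may depend on $m$, $n$, $\beta_1$ and $\beta_2$.

Let $\cX=\{\bot,0,1,\ldots,n\}$ and $\cU=\cW=\{0,\ldots,m-1\}$. The states $0$ and $\bot$ are absorbing. From a state $k\in\{1,\ldots,n\}$, the game moves to
\begin{align*}
\begin{cases}
k-1&\text{if }w=u,\\
\bot&\text{if }w=u+1,\\
\min\{k+1,n\}&\text{if }(u,w)=(m-1,0),\\
k&\text{otherwise,}
\end{cases}
\end{align*}
with one exception: at state $1$, the action $u=0$ keeps the game at state $1$ for every $w$. The payoffs depend only on the state. With $\kappa:=(1/\beta_1-1/\beta_2)\log m$, they are
\begin{align*}
&\cR(0)=-\kappa,\qquad\cR(\bot)=-1-\kappa,\qquad\cR(1)=0,\\
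&\cR(k)=-1-(\log m)/\beta_1\qquad(2\leq k\leq n).
\end{align*}
The states $2,\ldots,n$ form a chain of Purgatory type \cite{HIM}. The exception at state $1$ lets player 2 collect a small entropy reward there for a long time, and this produces the logarithm.

We bound the values by comparison. Given $a_1,\ldots,a_n>0$ with sum at most $1/2$, let $a_{n+1}:=0$ and
\begin{align*}
f(0):=0,\quad f(\bot):=-1,\quad f(k):=-(a_1+\cdots+a_k).
\end{align*}
Let $b_k:=1+f(k)\in[1/2,1]$. The matrix $A_k(u,w):=\cP f(k,u,w)-f(k)$ has the entry $a_k$ at $(u,u)$, the entry $-b_k$ at $(u,u+1)$, the entry $-a_{k+1}$ at $(m-1,0)$, and zeros elsewhere, except that row $0$ of $A_1$ vanishes. The vector $\Psi(\theta f)-(\theta+1)f$ is zero at the absorbing states. At a state $k\geq1$, it is the value of the one-shot game
\begin{align}\label{eq:local}
g(k,\sigma,\tau)-f(k)+\theta A_k(\sigma,\tau).
\end{align}

\begin{prop}\label{prop:sub}
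In this game, $v^\star(1)\geq0$.
\end{prop}
\noindent\textbf{Proof:} Fix $a_1\in(0,1/4]$. For a small $\delta>0$, let $a_2=\delta$ and $a_{k+1}=(a_k/2)^m$ for $2\leq k<n$.

At a state $k\geq2$, take $\sigma(u)\propto(a_k/2)^{m-1-u}$. Then $A_k(\sigma,w)\geq\sigma(w)a_k/2>0$ for $w\geq1$, and
\begin{align*}
A_k(\sigma,0)=\sigma(m-1)\big(2(a_k/2)^m-a_{k+1}\big)>0.
\end{align*}
Hence the value of \eqref{eq:local} is positive for large $\theta$.

At state $1$ and for large $\theta$, take $\sigma(u)=\theta^{-1}\delta^{-1/2}(a_1/2)^{m-1-u}$ for $u\geq1$, with the remaining mass on $u=0$. Then $\theta A_1(\sigma,0)=-\sqrt\delta$, and $\theta A_1(\sigma,w)\geq(a_1/2)^m/\sqrt\delta$ for $w\geq1$. By \eqref{eq:gibbs} and $H(\sigma)\geq0$, the value of \eqref{eq:local} is at least
\begin{align*}
a_1-\frac1{\beta_2}\log\Big(e^{\beta_2\sqrt\delta}+m\,e^{-\beta_2(a_1/2)^m/\sqrt\delta}\Big),
\end{align*}
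which is positive when $\delta$ is small. For such $\delta$, the reverse form of \eqref{eq:compare} gives $v_{1/\theta}(1)\geq-a_1$ for all large $\theta$. Let $\theta\to\infty$ and then $a_1\to0$. $\quad\Box$

\begin{prop}\label{prop:super}
For $T>1$, define
\begin{align*}
a_k:=\frac14T^{-m^{k-1}/d}\ \ (2\leq k\leq n),\quad
a_1:=\frac14\Big(\frac{a_2\log T}{d\beta_2}\Big)^{1/m}.
\end{align*}
If $T$ is large enough, then $\Psi(\theta f)\preccurlyeq(\theta+1)f$ for all $\theta\in[T^{2/3},2T]$.
\end{prop}
\noindent\textbf{Proof:} All $a_k$ tend to zero as $T\to\infty$, so their sum is eventually at most $1/4$.

At a state $k\geq2$, take $\tau(w)\propto(4a_k)^w$. For $u\leq m-2$, we have $A_k(u,\tau)=\tau(u)a_k(1-4b_k)\leq0$. Moreover,
\begin{align*}
A_k(m-1,\tau)=\tau(0)\big((4a_k)^m/4-a_{k+1}\big),
\end{align*}
which is zero for $k<n$ and at most $1/(4T)$ for $k=n$. Since $g(k,\cdot,\cdot)\leq-1$ and $-f(k)\leq1/2$, the expression \eqref{eq:local} is nonpositive for every $\sigma$.

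At state $1$, take $\tau(w)=a_2(4a_1)^{w-m}$ for $w\geq1$, with the remaining mass on $w=0$. Then $\tau(1)\geq\cdots\geq\tau(m-1)$ and
\begin{align*}
\tau(1)=\frac{4d\beta_2a_1}{\log T},\qquad a_1\tau(m-1)=\frac{a_2}{4}.
\end{align*}
For large $T$, we thus have $\tau(0)\geq1/2$ and $\log(1/\tau(1))\geq(\log T)/(2d)$. Consequently,
\begin{align}\label{eq:entropygain}
\frac{H(\tau)}{\beta_2}\geq\frac{\tau(1)}{\beta_2}\log\frac1{\tau(1)}\geq2a_1.
\end{align}
Row $0$ of $A_1$ vanishes. For $1\leq u\leq m-2$, we have $A_1(u,\tau)=\tau(u)a_1(1-4b_1)\leq-a_2/4$. Also $A_1(m-1,\tau)=a_2/4-\tau(0)a_2\leq-a_2/4$. If $\beta_1<\infty$, then \eqref{eq:gibbs} gives, for every $\sigma$,
\begin{align*}
\frac{H(\sigma)}{\beta_1}+\theta A_1(\sigma,\tau)\leq\frac1{\beta_1}\log\big(1+m\,e^{-\beta_1\theta a_2/4}\big).
\end{align*}
Since $m/d\leq1/2$, we have $\theta a_2\geq T^{1/6}/4$, so the right side is at most $a_1$ for large $T$. If $\beta_1=\infty$, the left side is nonpositive. In both cases, \eqref{eq:entropygain} and $-f(1)=a_1$ show that \eqref{eq:local} is nonpositive for every $\sigma$. $\quad\Box$

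\begin{thm}\label{thm:lower}
For all $m,n\geq2$ and all $\beta_1,\beta_2$ that are not both infinite, there are a game with $m$ actions per player and $n$ controlled states, and a constant $c>0$, such that
\begin{align*}
\|v_\lambda-v^\star\|\geq c\,\omega(\lambda),\qquad
\Big\|\frac{V_N}{N}-v^\star\Big\|\geq c\,\omega\Big(\frac1N\Big)
\end{align*}
for all small $\lambda$ and all large $N$.
\end{thm}
\noindent\textbf{Proof:} In Proposition \ref{prop:super}, $a_1$ is a fixed positive multiple of $T^{-1/d}(\log T)^{1/m}$. Taking $\theta=T=1/\lambda$ in \eqref{eq:compare} gives $v_\lambda(1)\leq-a_1$.

Next, take $T=N$ and $M=N^{2/3}$. Since $f\succcurlyeq-\mathbf{1}$, we have $0\preccurlyeq Mf+M\mathbf{1}$. Applying Proposition \ref{prop:super} with $\theta=M,M+1,\ldots,M+N-1$, we obtain
\begin{align*}
V_N\preccurlyeq\Psi^N(Mf)+M\mathbf{1}\preccurlyeq(M+N)f+M\mathbf{1}.
\end{align*}
Thus $V_N(1)/N\leq-a_1+N^{-1/3}\leq-a_1/2$ for large $N$, because $d\geq4$. Proposition \ref{prop:sub} completes the proof. $\quad\Box$

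By Theorems \ref{thm:rate} and \ref{thm:lower}, the backward recursion of \cite[Algorithm 1]{Savas} needs, in the worst case,
\begin{align}\label{eq:stages}
\Theta\big(\eps^{-d}(\log\eps^{-1})^{d/m}\big)
\end{align}
stages before $V_N/N$ stays within $\eps$ of $v^\star$. If both players guarantee $v^\star$ up to $\eps$ at horizon $N$, then $\|V_N/N-v^\star\|\leq\eps$. Hence \eqref{eq:stages} is also a lower bound on the worst-case threshold $N_0$ in Theorem \ref{thm:uniform}. Finally, $v^\star(1)-v_\lambda(1)$ has exact order $\omega(\lambda)$ in the example, so the Puiseux expansion of \cite{BK} does not extend to regularized games.

\section{Conclusions and Future Work}
We showed that entropy-regularized stochastic games have a uniform value, which the players can approach within a polynomial horizon while observing only realized actions. We also showed that the worst-case convergence rate of the values is exactly $N^{-1/m^n}(\log N)^{1/m}$ for all $m,n\geq2$.

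The optimal threshold $N_0$ for a single horizon-free strategy remains open: our bounds place its exponent in $1/\eps$ between $d$ and $2d$. We also do not determine the optimal logarithmic factor for $n=1$.

\section*{Appendix A}
\textbf{Proof of Proposition \ref{prop:variation}:} Both $v_\lambda$ and $B$ are continuous in $(1/\beta_1,1/\beta_2)$, so it suffices to treat finite $\beta_1,\beta_2$. We normalize $B=1$ and show that $v_\lambda$ is continuously differentiable with
\begin{align}\label{eq:goal}
\|\lambda v_\lambda'\|\leq C\omega(\lambda).
\end{align}

\underline{Step 1: An envelope formula.} The one-shot games \eqref{eq:shapley} are strictly concave-convex. Their saddle points are therefore unique, and by compactness they are continuous in $f$. Let $(\sigma,\tau)$ and $(\tilde\sigma,\tilde\tau)$ be the saddle points for $f$ and $\tilde f$, and let $P_{\sigma\tau}$ be the transition matrix of a stationary pair. Then
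\begin{align*}
P_{\sigma\tilde\tau}(\tilde f-f)\preccurlyeq\Psi(\tilde f)-\Psi(f)\preccurlyeq P_{\tilde\sigma\tau}(\tilde f-f).
\end{align*}
Hence $\Psi$ is continuously differentiable, with Jacobian $P_{\sigma\tau}$.

Now fix $\lambda$. Write $(\sigma,\tau)=(\sigma_\lambda,\tau_\lambda)$, $P=P_{\sigma\tau}$ and $\bar g(x)=g(x,\sigma,\tau)$. Since $(1+\lambda)\Id-P$ is invertible, the implicit function theorem applies to $(1+\lambda)v_\lambda=\lambda\Psi(v_\lambda/\lambda)$ and gives
\begin{align}\label{eq:derivative}
\big((1+\lambda)\Id-P\big)v_\lambda'=\bar g-v_\lambda.
\end{align}
The matrix $\lambda((1+\lambda)\Id-P)^{-1}$ is stochastic, so $\|\lambda v_\lambda'\|\leq2$. It thus suffices to prove \eqref{eq:goal} for $\lambda$ below a threshold that depends only on $(\cX,\cU,\cW,\cP)$. We assume from now on that $\lambda$ is small in this sense, and we put $L:=\log(1/\lambda)\geq2$.

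Fix an initial state $z$. With $(\sigma,\tau)$ held fixed, let $y(\eta)$ be the coordinate $z$ of $\eta((1+\eta)\Id-P)^{-1}\bar g$. At $\eta=\lambda$, this vector equals $v_\lambda$ and its derivative solves \eqref{eq:derivative}. Hence
\begin{align*}
y(\lambda)=v_\lambda(z),\qquad y'(\lambda)=v_\lambda'(z).
\end{align*}

\underline{Step 2: Expansion over pure strategies.} Define an unregularized payoff by
\begin{align*}
r(x,u,w):=\cR(x,u,w)-\frac{\log\sigma(u|x)}{\beta_1}+\frac{\log\tau(w|x)}{\beta_2}
\end{align*}
for $x\in\cX_c$, and by $r(x,u,w):=\bar g(x)$ for other $x$. Then $r(x,\sigma,\tau)=\bar g(x)$ for all $x$.

Let $\cI=\cU^{\cX_c}$ and $\cJ=\cW^{\cX_c}$, so that $|\cI|,|\cJ|\leq d$. For $i\in\cI$ and $j\in\cJ$, put
\begin{align*}
p_i:=\prod_{x\in\cX_c}\sigma(i_x|x),\qquad q_j:=\prod_{x\in\cX_c}\tau(j_x|x).
\end{align*}
Let $P_{ij}$ and $r_{ij}$ be the transition matrix and the payoff vector of the pure stationary pair $(i,j)$. Let $D_{ij}(\eta):=\det((1+\eta)\Id-P_{ij})$, which is positive for $\eta>0$. Let the probability vector $\mu_{ij}(\eta)$ be row $z$ of $\eta((1+\eta)\Id-P_{ij})^{-1}$, and let $y_{ij}(\eta):=\mu_{ij}(\eta)r_{ij}$. As in \cite{AOB1}, Cramer's rule and the linearity of a determinant in each row give
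\begin{align}\label{eq:expand}
y(\eta)=\frac{\sum_{i,j}p_iq_jD_{ij}(\eta)y_{ij}(\eta)}{\sum_{i,j}p_iq_jD_{ij}(\eta)}.
\end{align}
The same identity holds for every stationary pair and for every payoff that does not depend on the actions outside $\cX_c$. Below, an omitted argument $\eta$ is equal to $\lambda$. Let $Z$ be the denominator in \eqref{eq:expand}, and set
\begin{align*}
\pi_{ij}:=p_iq_jD_{ij}/Z,\qquad F_{ij}:=\pi_{ij}\big(y_{ij}-v_\lambda(z)\big).
\end{align*}
The numbers $\pi_{ij}$ are positive and sum to one. We record four facts.

First, by \eqref{eq:indiff}, every pair $(\sigma,j)$ has normalized discounted $r$-payoff $v_\lambda$, and so does every pair $(i,\tau)$. Applying \eqref{eq:expand} to these pairs gives
\begin{align}\label{eq:circulation}
\sum_iF_{ij}=0\ \text{ for all }j,\qquad\sum_jF_{ij}=0\ \text{ for all }i.
\end{align}

Second, for $x\in\cX_c$, apply \eqref{eq:expand} to the payoff that is one when the state is $x$ and player 2 plays $w$, and zero otherwise. The left side is at most $\tau(w|x)$, and all terms on the right are nonnegative. Together with the symmetric argument, this shows that the coordinate $\mu_{ij,x}$ of $\mu_{ij}$ satisfies
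\begin{align}\label{eq:occupation}
\pi_{ij}\,\mu_{ij,x}\leq\min\{\sigma(i_x|x),\tau(j_x|x)\}.
\end{align}

Third, let $k_{ij}\in\{0,\ldots,|\cX|\}$ be the order of the polynomial $D_{ij}$ at zero. The entries of $\mu_{ij}(\eta)$ are rational functions that are bounded for $\eta>0$, so they have no pole in $[0,1]$. These finitely many functions depend only on $\cP$. Hence
\begin{align}\label{eq:orders}
\frac1C\leq\frac{D_{ij}}{\lambda^{k_{ij}}}\leq C,\quad
\Big|\frac{\lambda D_{ij}'}{D_{ij}}-k_{ij}\Big|\leq C\lambda,\quad
\|\mu_{ij}'\|\leq C.
\end{align}

Fourth, \eqref{eq:orders} implies $\pi_{ij}\leq C\lambda^{-|\cX|}p_iq_j$. Therefore,
\begin{align*}
\|r_{ij}\|\leq1+2\log\frac1{p_iq_j}\leq C\Big(L+\log\frac1{\pi_{ij}}\Big).
\end{align*}
The function $\psi(t):=t(L+\log(1/t))$ is increasing on $(0,1]$, and we obtain
\begin{align}\label{eq:size}
|F_{ij}|+\pi_{ij}\|r_{ij}\|\leq C\psi(\pi_{ij})\leq CL.
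\end{align}

Differentiating \eqref{eq:expand} at $\eta=\lambda$ and using \eqref{eq:orders} and \eqref{eq:size}, we find
\begin{align}\label{eq:sum}
\lambda v_\lambda'(z)&=\sum_{i,j}\frac{\lambda D_{ij}'}{D_{ij}}F_{ij}+\lambda\sum_{i,j}\pi_{ij}\,\mu_{ij}'r_{ij}\nonumber\\
&=\sum_{i,j}k_{ij}F_{ij}+O(\lambda L).
\end{align}
Since $d\geq2$, the error term is at most $C\omega(\lambda)$.

\underline{Step 3: Decomposition into cycles.} Consider the bipartite graph with vertex classes $\cI$ and $\cJ$. Send the flow $|F_{ij}|$ from $i$ to $j$ if $F_{ij}>0$, and from $j$ to $i$ if $F_{ij}<0$. By \eqref{eq:circulation}, flow is conserved at every vertex. Repeatedly choose a simple directed cycle and subtract its smallest flow from all its edges. Each subtraction removes an edge, so the flow is a sum of at most $d^2$ cycle flows.

Consider one of these cycles, with weight $c>0$ and length $2\ell$. Its edges alternate between two matchings $E$ and $E'$ that cover the same vertices. We have $F_{ij}\geq c$ on one matching and $F_{ij}\leq-c$ on the other. The cycle contributes
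\begin{align*}
\pm c\Big(\sum_Ek_{ij}-\sum_{E'}k_{ij}\Big)
\end{align*}
to the last sum in \eqref{eq:sum}, and the term in parentheses is an integer of modulus at most $d|\cX|$. To prove \eqref{eq:goal}, it therefore suffices to show that
\begin{align}\label{eq:cyclegoal}
c\leq C\lambda^{1/d}L^{1/m}
\end{align}
whenever this integer is nonzero. We label the matchings so that the integer is positive, and we may assume $c\geq\lambda^{1/d}$.

The factors $p_i$, $q_j$ and $Z$ cancel in the ratio of $\prod_E\pi_{ij}$ to $\prod_{E'}\pi_{ij}$. By \eqref{eq:orders},
\begin{align}\label{eq:product}
\prod_E\pi_{ij}\leq C\lambda\prod_{E'}\pi_{ij}\leq C\lambda.
\end{align}
On each edge of the cycle, \eqref{eq:size} gives $c\leq C\psi(\pi_{ij})$. Since $C\psi(\lambda)=2C\lambda L<\lambda^{1/d}$, this forces $\pi_{ij}\geq\lambda$. Then $\psi(\pi_{ij})\leq2L\pi_{ij}$, and hence
\begin{align}\label{eq:crude}
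\pi_{ij}\geq\frac{c}{CL}\qquad\text{on }E\cup E'.
\end{align}
Combining \eqref{eq:product} and \eqref{eq:crude} gives $\lambda^{1/d}\leq c\leq CL\lambda^{1/\ell}$. For small $\lambda$, this is possible only if $\ell=d$. Thus $|\cU|=|\cW|=m$, and the cycle visits every vertex.

\underline{Step 4: Cycles that visit every vertex.} We now remove the factor $L$ from \eqref{eq:crude} on all but $d/m$ edges of $E$. Suppose that $F_{ij}\leq-c$ on $E$. The other case follows by exchanging the roles of $(\cI,\sigma)$ and $(\cJ,\tau)$ and changing the sign of the payoffs.

Write $[t]:=\log(1/t)/L$, and let $o(1)$ stand for a term of modulus at most $C(\log L)/L$. From \eqref{eq:product}, \eqref{eq:crude} and $c\geq\lambda^{1/d}$, we get
\begin{align*}
\lambda^{1/d}/(CL)&\leq\pi_{ij}\leq C\lambda^{1/d}L^{d-1}&&\text{on }E,\\
L^{-d}/C&\leq\pi_{ij}\leq1&&\text{on }E'.
\end{align*}
That is, $[\pi_{ij}]=1/d+o(1)$ on $E$ and $[\pi_{ij}]=o(1)$ on $E'$. If $(i,j)\in E$ and $(i,j')\in E'$, then \eqref{eq:orders} gives
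\begin{align}\label{eq:step}
[q_j]-[q_{j'}]=1/d-k_{ij}+k_{ij'}+o(1).
\end{align}
The map $j'\mapsto j$ permutes $\cJ$ in a single cycle. Let $j^0$ select a most likely action of $\tau$ at each controlled state, and list $\cJ$ as $j^0,j^1,\ldots,j^{d-1}$ along this permutation. Since $q_{j^0}\geq1/d$, we have $[q_{j^0}]=o(1)$. By \eqref{eq:step}, $[q_{j^t}]$ is within $o(1)$ of $t/d+\mathbb{Z}$. It is also nonnegative, so $[q_{j^t}]\geq t/d-o(1)$ for $0\leq t\leq d-1$. In particular,
\begin{align}\label{eq:rare}
q_j\leq\lambda^{3/(2d)}\qquad\text{for all }j\notin\{j^0,j^1\}.
\end{align}

Let $x\in\cX_c$ and $w\neq j^0_x$. Changing $j^0$ to $w$ at the state $x$ gives a strategy $j$ with $q_j\geq\tau(w|x)/d$. This strategy equals $j^1$ for at most one pair $(x,w)$, which we call exceptional. For every other pair, \eqref{eq:rare} gives
\begin{align}\label{eq:rareaction}
\tau(w|x)\leq d\lambda^{3/(2d)}.
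\end{align}
At most $d/m$ strategies in $\cJ$ use the exceptional pair. Take $(i,j)\in E$ such that $j$ does not use it. Since $-\log\sigma(u|x)\geq0$, the definition of $r$ yields
\begin{align*}
c&\leq\pi_{ij}\big(v_\lambda(z)-\mu_{ij}r_{ij}\big)\\
&\leq2\pi_{ij}+2\sum_{x\in\cX_c}\pi_{ij}\,\mu_{ij,x}\log\frac1{\tau(j_x|x)}.
\end{align*}
A summand with $j_x=j^0_x$ is at most $\pi_{ij}\log m$. By \eqref{eq:occupation} and \eqref{eq:rareaction}, any other summand is at most
\begin{align*}
\tau(j_x|x)\log\frac1{\tau(j_x|x)}\leq C\lambda^{3/(2d)}L\leq\frac{c}{4n}.
\end{align*}
Hence $\pi_{ij}\geq c/C$. Using \eqref{eq:crude} on the remaining edges of $E$, of which there are at most $d/m$, we conclude from \eqref{eq:product} that
\begin{align*}
\frac{c^d}{CL^{d/m}}\leq\prod_E\pi_{ij}\leq C\lambda.
\end{align*}
This proves \eqref{eq:cyclegoal}, and hence \eqref{eq:goal}. Integrating \eqref{eq:goal} gives the proposition. $\quad\Box$

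\medskip
\textbf{Proof of Proposition \ref{prop:schedule}:} Write $l:=\log(1/\eps)$ and $y:=S/s\leq\eps^{-1/2}$. For small $\eps$, we have $\varphi\leq2\sqrt\eps\leq1$ and $\Lambda\leq2\lambda_0/\eps\leq1$. Since $d\geq2$, we also have $S_0\geq\eps^{-5/2}$, and so $K\leq Cl\leq S_0/2$. Direct computation gives
\begin{align*}
|\Lambda'(s)|\leq2\Lambda(s)/s,\qquad s\Lambda(s)=\eps\big(y+y^{1/d}/d\big),
\end{align*}
and $m\geq2$ gives $\omega(\lambda_0)\leq C\eps^2l^{-3/2}$.

Let $\rho:=\Lambda(s)/\lambda_0$. Then
\begin{align*}
\omega(\Lambda(s))\leq\omega(\lambda_0)\,\rho^{1/d}\big(1+\max\{0,\log(1/\rho)\}\big).
\end{align*}
If $y\geq1$, then $1\leq\rho\leq2y^2$, and the factor multiplying $\omega(\lambda_0)$ is at most $2y$. If $y\leq1$, then $y^2\leq\rho\leq2y^{1+1/d}$, and this factor is at most
\begin{align*}
2y^{1/d+1/d^2}\big(1+2\log(1/y)\big)\leq Cy^{1/d}.
\end{align*}
In both cases,
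\begin{align}\label{eq:omega}
\omega(\Lambda(s))\leq C\eps\,l^{-3/2}\,s\Lambda(s).
\end{align}
At $s=S$, the right side is at most $C\eps^2$. Theorem \ref{thm:rate} then gives $\|v_{\Lambda(S)}-v^\star\|\leq\eps$ for small $\eps$.

Let $s,s'\geq S_0$ with $|s-s'|\leq K$. Every point $\tilde s$ between them satisfies $\tilde s\geq s/2$, and hence $\Lambda(\tilde s)\leq4\Lambda(s)$. Substituting $\eta=\Lambda(\tilde s)$ in Proposition \ref{prop:variation} and using \eqref{eq:omega}, we obtain
\begin{align*}
\|v_{\Lambda(s')}-v_{\Lambda(s)}\|\leq CK\eps\,l^{-3/2}\Lambda(s)\leq C\eps\,l^{-1/2}\Lambda(s).
\end{align*}
This gives \eqref{eq:slow} for small $\eps$. Finally, Taylor's formula yields
\begin{align*}
\big|\varphi(s)-\varphi(s')-\Lambda(s)(s'-s)\big|\leq CK^2\Lambda(s)/S_0,
\end{align*}
and $CK^2/S_0\leq Cl^2\eps^{5/2}\leq\eps$ for small $\eps$. This gives \eqref{eq:taylor}. $\quad\Box$

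\end{document}
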